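# ADAPTIVE ESTIMATION OF LOCATION WITHOUT SYMMETRY: AN EXACT EFFICIENCY BOUND AND A CURVATURE CRITERION

Claude

*Autonomous unpublished manuscript*

The unknown density is not assumed symmetric, and the estimator may choose which measure of location it estimates. We find the exact asymptotic minimax ratio of the variance of an equivariant estimator to the Cramér–Rao bound, for every class of densities that is compact in the Fisher information topology and has a bounded moment of some positive order. On a smooth parametric family, no estimator attains the Cramér–Rao bound at every point, whatever its centering, unless an explicit curvature vanishes. The symmetric densities form a maximal convex class that permits adaptation, and there are infinitely many other such classes.

*AMS subject classifications.* Primary 62G20; Secondary 62G05.
*Key words and phrases.* Adaptive estimation, asymmetry, measures of location, Hellinger distance, holonomy.

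**1. Introduction.** Let $X_1,\dots,X_n$ be independent with density $f(x-\theta)$, where $f$ is known only to belong to a class $M$. If $M$ consists of symmetric densities with finite Fisher information $I(f)$, a single sequence of estimators has asymptotic variance $1/I(f)$ for all $f\in M$. We ask which other classes have this property, and how much is lost on those that do not.

An asymmetric density has no distinguished center, so a negative answer for the mean or the median would say little. Following Bickel and Lehmann [4], we let the estimator decide what it estimates and judge it by its spread alone. This is the relevant criterion when several samples are each reduced to one number and then compared, since the centering cancels.

Stein [19] foresaw the result for symmetric densities. Sacks [17] proved it with estimated weights on a subset of the order statistics, and Beran [2] and Stone [20] proved it under finite information alone. Bickel [3] treated general convex nuisance classes satisfying Stein's orthogonality condition. Finite-sample results are due to Gupta, Lee and Price [10], Compton and Valiant [5], and Wang and Gao [21]. Their results for unknown $f$ all assume symmetry. Bickel and Lehmann [4] drop symmetry and compare $L$-, $M$- and $R$-functionals with the mean. It is known that orthogonalizing a parameter to several others is an integrability problem which may have no solution (Amari [1], Cox and Reid [7]). We know of no earlier work that gives the resulting minimax loss, or shows that irregular estimators cannot escape the obstruction.

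Let $\mathcal F$ be the set of densities for which $\psi_f=\sqrt f$ lies in the Sobolev space $H^1(\mathbb R)$. We use continuous versions, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Thus $I(f)=4\|\psi_f'\|^2$. Put $\sigma(f)=I(f)^{-1/2}$. For nonempty $M\subset\mathcal F$ let

$$e_n(M)=\inf_T\,\sup_{f\in M}\ nI(f)\operatorname{Var}_fT, \tag{1.1}$$

where $T$ ranges over translation equivariant statistics. Call $M$ *adaptive* if there are estimators $T_n$ and constants $c_n(f)$ such that, under $f(\cdot-\theta)$,

$$\sqrt n\,\{T_n-\theta-c_n(f)\}\Rightarrow N(0,1/I(f))\qquad\text{for every } f\in M,\ \theta\in\mathbb R. \tag{1.2}$$

In (1.2) we require no equivariance, regularity or uniformity.

Let $M^*$ be the set of all translates of members of $M$, and put

$$d(g,h)=2\|\sqrt g-\sqrt h\|,\qquad c(g,h)=\tfrac12\{\sigma(g)+\sigma(h)\}\,d(g,h).$$

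A *$\delta$-chain* is a finite sequence $g_0,\dots,g_k$ in $M^*$ with every $d(g_{i-1},g_i)\le\delta$. Its *cost* is $\sum c(g_{i-1},g_i)$. It is a *$\delta$-cycle with displacement* $t>0$ if $g_k=g_0(\cdot-t)$. Define

$$K_\delta=\sup_{\delta\text{-cycles}}\frac{\text{displacement}}{\text{cost}},\qquad K(M)=\lim_{\delta\downarrow0}K_\delta . \tag{1.3}$$

Sliding a density rigidly through a distance $t$ costs $t$ in the limit. So $K>1$ means that a density can be moved more cheaply by deforming it on the way.

**Assumption A.** 1. $\{\sqrt f:f\in M\}$ is compact in $H^1$.
2. $\sup_{f\in M}\int|x|^rf<\infty$ for some $r>0$.

A.1 says that $M$ is Hellinger compact and that $I$ is continuous on it. The class may be infinite dimensional and need not be convex or a manifold. Some such condition is needed for uniform results even under symmetry (Klaassen [13]). A.2 serves only to make variances finite, and allows Cauchy tails.

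**Theorem 1.** (a) *For every $M\subset\mathcal F$ and every $n$, $e_n(M)\ge K(M)^2$.*

(b) *Under Assumption A, $1\le K(M)<\infty$ and $e_n(M)\to K(M)^2$. The limit is attained by equivariant estimators $T_n$ such that $(T_n-E_fT_n)/(\operatorname{Var}_fT_n)^{1/2}$ is asymptotically standard normal, uniformly on $M$.*

The Cramér–Rao inequality is the case $M=\{f\}$ of (a). The centering in (b) is supplied by the construction; we do not claim that a prescribed functional can be estimated with this variance.

For smooth families, $K$ can be computed.

**Assumption B.** The family $\{f_\eta\}\subset\mathcal F$ is indexed by an open subset of $\mathbb R^k$, and $\eta\mapsto\psi=\sqrt{f_\eta}$ is twice continuously differentiable into $H^1$.

For directions $\xi,\xi^*\in\mathbb R^k$ let $u=\partial_\xi\psi$ and $v=\partial_{\xi^*}\psi$. Define

$$\alpha(\xi)=-\frac{\langle u,\psi'\rangle}{\|\psi'\|^2},\qquad \Gamma(\xi)=\frac{\|u+\alpha(\xi)\psi'\|^2}{\|\psi'\|^2},$$

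$$\Omega(\xi,\xi^*)=\langle u',v\rangle-\frac{\langle u',\psi'\rangle\langle v,\psi'\rangle-\langle v',\psi'\rangle\langle u,\psi'\rangle}{\|\psi'\|^2}. \tag{1.4}$$

Stein's condition is $\alpha=0$. Recentering the family adds an exact differential to $\alpha$, and the *curvature* $\Omega$ is the part that recentering cannot remove. If the scores $a=2u/\psi$ and $b=2v/\psi$ are uncorrelated with the location score, then

$$8\,\Omega=E_f(a'b-ab'). \tag{1.5}$$

At the standard normal density, the scores $x^2-1$ and $x^3-3x$ give $8\Omega=-6$. By the next theorem, unknown scale together with unknown skewness already rules out adaptation.

**Theorem 2.** *Let Assumption B hold.*

(a) *If the family is adaptive, then $\Omega\equiv0$.*

(b) *Let $D$ be a compact convex set of parameters with nonempty interior, and let $M=\{f_\eta:\eta\in D\}$. Suppose that $(\theta,\eta)\mapsto f_\eta(\cdot-\theta)$ is one-to-one on $\mathbb R\times D$ and that $\Gamma$ is positive definite on $D$. Then*

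$$K(M)^2=1+\kappa^2,\qquad \kappa=\sup\frac{|\oint\alpha|}{\oint\sqrt\Gamma}, \tag{1.6}$$

*the supremum being over nonconstant closed piecewise $C^1$ curves in $D$. If A.2 also holds, then $M$ is adaptive if and only if $\Omega\equiv0$ on $D$.*

(c) *Suppose that $-\log f_\eta$ is a polynomial of degree $2m$ with coefficients of class $C^2$ in $\eta$, and that $\Gamma$ is positive definite. If the family is adaptive, then $k\le m$.*

The densities in (c) have $2m-1$ parameters apart from location, and the symmetric ones have $m$. So symmetry assumes no more than is necessary. Part (a) is qualitative: the constant in (1.6) refers to the uniform criterion (1.1).

The construction of Sacks [17] has a special place here. Without the symmetrization, the population version of his estimator is $\mu_S(f)=\int x\psi'^2/\int\psi'^2$, which makes sense for asymmetric $f$. For a family $\lambda^{-1}f_\eta(x/\lambda)$ satisfying Assumption B, differentiation gives $\alpha=\mu_S(f_\eta)\,d\lambda+\lambda\alpha_1$, where $\alpha_1$ is the form of $\{f_\eta\}$. This is closed exactly when $\alpha_1=d\mu_S$. Hence, when scale is unknown, Stein's condition can hold only if the family is centered at Sacks's functional, up to a constant.

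Symmetry is not the only sufficient assumption.

**Assumption C.** The map $s:\mathbb R\to\mathbb R$ is continuous, decreasing and of class $C^3$ away from $0$, with $s(0)=0$ and $s(s(x))=x$.

Let $\mathcal F_s=\{f\in\mathcal F:f\circ s=f\}$. The symmetric class is given by $s(x)=-x$. Any positive $C^3$ density in $\mathcal F$ whose only critical point is $0$ lies in some $\mathcal F_s$: let $s$ interchange the points at which the density has the same height.

**Theorem 3.** *Let Assumption C hold.*

(a) *There is an equivariant sequence $\hat\theta_n$, depending only on $s$, such that $\sqrt n(\hat\theta_n-\theta)\Rightarrow N(0,1/I(f))$ for every $f\in\mathcal F_s$. Also $K(M)=1$ for every $M\subset\mathcal F_s$ satisfying Assumption A.*

(b) *No strictly larger convex subclass of $\mathcal F$ is adaptive. In particular, $\mathcal F$ is not adaptive.*

Our last theorem gives the loss for two standard classes. The split normal density with parameters $a,b>0$ is proportional to $e^{-x^2/2a^2}$ for $x<0$ and to $e^{-x^2/2b^2}$ for $x\geq0$.

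**Theorem 4.** (a) *For the split normal family, $e_n\ge3\pi/(3\pi-8)=6.61\ldots$ for every $n$. This number is the supremum of $K^2$ over compact parameter sets.*

(b) *Let $v_n(f)$ be the least variance of an equivariant statistic when $f$ is known. For every $n$,*

$$\frac n{3100}\le\inf_{T\text{ equivariant}}\ \sup_{f\text{ log-concave}}\frac{\operatorname{Var}_fT}{v_n(f)}\le256\,n .$$

Wang and Gao [21] attain the known-density error rate for all symmetric log-concave densities. Part (b), and its version for error quantiles in Section 6, show that this fails by a power of $n$ without symmetry.

Several ideas are borrowed. The duality between cycles and potentials behind Theorem 1 is that of Mañé's critical value [6]. Displacement produced by a cycle of shapes is the mechanism of swimming in Shapere and Wilczek [18]. Densities paired by height are studied by Critchley and Jones [8], and parameter orthogonality in skew families by Jones and Anaya-Izquierdo [12]. The estimator in Theorem 3(a) combines the sample splitting of [3] with score matching [11]. The constant in Theorem 4(a) appears in the asymptotic variance of the maximum likelihood estimator of the mode [16]; we show that no other measure of location does uniformly better.

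Section 2 lists the inequalities we need. In Section 3, Lemma 1 turns the bound on cycles into a location functional, and Lemmas 2 and 3 smooth that functional so that it can be estimated. Section 4 uses Baire's theorem to extract a Lipschitz functional from any sequence satisfying (1.2). Sections 5 and 6 prove Theorems 3 and 4.

**2. Preliminaries.** Let $f,g$ be any densities, let $p,q$ be the corresponding densities of the sample, and put $\varrho=\sqrt n\,d(f,g)/2$. The affinity $\int\sqrt{pq}$ equals $(1-d^2/8)^n$. Hence $\|\sqrt p-\sqrt q\|\le\varrho$, and the total variation distance is also at most $\varrho$. If $\varrho<1$ and $T$ has finite variances, then

$$|E_fT-E_gT|\le(\operatorname{sd}_fT+\operatorname{sd}_gT)\,\varrho/(1-\varrho). \tag{2.1}$$

Indeed, if $b$ is the average of the two means and $\Delta$ the distance between them, then

$$\Delta=\Big|\int(T-b)(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)\Big|\le\varrho\,(\operatorname{sd}_fT+\operatorname{sd}_gT+\Delta).$$

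The bound on total variation also gives:

(2.2) If $\varrho\le\frac13$, an interval containing $T$ with probability greater than $\frac23$ under $f$ meets every interval that does so under $g$.

Let $\mathcal P_k$ be the partition of the line into half-open intervals by the points $i2^{-k}$, $|i|\le k2^k$. For any two laws $P,Q$,

$$\sum_{B\in\mathcal P_k}\sqrt{P(B)Q(B)}\ \downarrow\ \int\sqrt{dP\,dQ}. \tag{2.3}$$

Thus affinity cannot decrease on passing to weak limits that have continuous distribution functions. Nor can it decrease on passing to the laws of a statistic.

For $f\in\mathcal F$ we have

$$d(f,f(\cdot-t))\le|t|/\sigma(f), \tag{2.4}$$

so $K\ge1$. Let $g_u$, $0\le u\le1$, be a curve in $M^*$ with $g_1=g_0(\cdot-t)$. Suppose $\sigma(g_u)$ is continuous and $\psi_u=\sqrt{g_u}$ is piecewise $C^1$ in $L^2$. Fine subdivisions of the curve give

$$t\le K(M)\int_0^1\|\partial_u\psi_u\|\,/\,\|\psi_u'\|\ du. \tag{2.5}$$

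Now let Assumption A hold, so that $0<\sigma_0\le\sigma\le\sigma_1<\infty$ on $M^*$. Let $\mu(f)$ be the root of $\int\arctan(x-\mu)f(x)\,dx=0$. This functional is equivariant. Since $M$ is tight, $\mu$ is bounded on $M$, and the slope of $t\mapsto\int\arctan(x-t)f$ is uniformly bounded away from $0$ for $|t-\mu(f)|\le1$. Hence there are $\delta_0,C_0>0$ such that

$$|\mu(g)-\mu(h)|\le C_0\,d(g,h)\qquad\text{if } g,h\in M^*,\ d(g,h)\le\delta_0. \tag{2.6}$$

Summing along a cycle gives $K\le C_0/\sigma_0$. From (2.6) and compactness we also get:

(2.7) If $f_i,g_i\in M$ and $d(f_i,g_i(\cdot-t_i))\to0$, then along a subsequence $\sqrt{f_i}\to\sqrt f$ and $\sqrt{g_i}\to\sqrt g$ in $H^1$, and $t_i\to t$, where $f=g(\cdot-t)$.

In particular, $\sigma$ is uniformly continuous on $(M^*,d)$. Statements (2.6) and (2.7) use only A.1.

Capital letters denote distribution functions and their measures, and $F_n$ is the empirical distribution function. We use the inequality $P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart [15]).

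**3. Proof of Theorem 1.** Let $T$ be equivariant with $\operatorname{sd}_fT\le\Lambda\sigma(f)/\sqrt n$ on $M$, and hence on $M^*$. Along a $\delta$-cycle the mean of $T$ increases by the displacement $t$. Summing (2.1) gives $t\le\Lambda\cdot\text{cost}/(1-\sqrt n\,\delta/2)$ for small $\delta$. Letting $\delta\to0$ gives $K\le\Lambda$, which is (a).

For (b), fix $L>K$ and $0<\varepsilon<1$. Choose $\delta\le\delta_0$ so that $K_\delta<L$, and so that $\sigma(g)\le(1+\varepsilon)\sigma(h)$ whenever $g,h\in M^*$ and $d(g,h)\le\delta$.

**Lemma 1.** *There is an equivariant functional $\tau$ on $M^*$, bounded on $M$, such that $|\tau(g)-\tau(h)|\le L\,c(g,h)$ whenever $d(g,h)\le\delta$.*

*Proof.* Let $\tau(g)$ be the infimum of $\mu(g_0)+L\cdot\text{cost}$ over all $\delta$-chains $g_0,\dots,g_k=g$ with $k\ge0$. Then $\tau$ is equivariant and $\tau\le\mu$. Adding one step to a chain gives $\tau(h)\le\tau(g)+Lc(g,h)$. It remains to show that $\mu-\tau$ is bounded.

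Cover $M$ by $N_0$ subsets of diameter at most $\delta$. Give each $g\in M^*$ a type $j$, constant under translation, such that $g$ is a translate of a member of the $j$th subset.

Suppose a chain runs from $g$ to an element $h$ of the same type. Some translate $g(\cdot-t)$ lies within $\delta$ of $h$. Appending it gives $t\le L(\text{cost}+\sigma_1\delta)$: this is trivial if $t\le0$, and follows from $K_\delta<L$ if $t>0$. By (2.6),

$$\mu(h)-\mu(g)\le L\cdot\text{cost}+(L\sigma_1+C_0)\delta .$$

In an arbitrary chain, go from $g_0$ to the last element of the same type, take one more step, and repeat. This splits the chain into at most $N_0$ pieces of the kind just considered, joined by single steps. Therefore $\mu(g_k)-\mu(g_0)\le L\cdot\text{cost}+N_0(L\sigma_1+2C_0)\delta$, as required. ∎

**Lemma 2.** *Given $f\in M$ and $\gamma>0$, there are $k$ and $\zeta>0$ such that*

$$r(G)=2\Big\{\zeta+\sum_{B\in\mathcal P_k}\big(\sqrt{G(B)+\zeta}-\sqrt{F(B)+\zeta}\,\big)^2\Big\}^{1/2} \tag{3.1}$$

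*satisfies $|r(G)-d(g,f)|\le\gamma$ for all $g\in M^*$. For every $G$,*

$$\sum_BG(B)\,\{\partial r/\partial G(B)\}^2\le1. \tag{3.2}$$

*Proof.* Put $A_k(g)=\sum_B\sqrt{G(B)F(B)}$ and $A(g)=\int\sqrt{gf}$. Then $d^2=8(1-A)$, and $r^2=8(1-A_k)$ when $\zeta=0$. For fixed $k$, letting $\zeta\to0$ changes $r$ uniformly little. So it suffices to show that $A_k\to A$ uniformly on $M^*$.

Given $\omega>0$, take an integer $R$ such that $F$ has mass at most $\omega^2$ outside $[-R,R)$. By tightness, if $g$ is a translate of a member of $M$ through a sufficiently large distance, then $G[-R,R)\le\omega^2$. For such $g$ and $k\ge R$, the Cauchy–Schwarz inequality gives $A\le A_k\le2\omega$. The remaining $g$ lie in a compact subset of $M^*$, on which (2.3) and Dini's theorem apply.

For (3.2), write $y_B$ for the differences of square roots in (3.1). Then

$$\partial r/\partial G(B)=y_B\,\big(\zeta+\textstyle\sum y_B^2\big)^{-1/2}\,(G(B)+\zeta)^{-1/2}. \qquad ∎$$

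We can now define the functional to be estimated. Put

$$\bar a=L(1+2\varepsilon)\sigma_1,\qquad \gamma=L\varepsilon\sigma_0\delta/(56\bar a)\le\delta/56 .$$

Let $f_1,\dots,f_N$ be a $\gamma$-net of $M$, and let $r_j$ be the function that Lemma 2 gives for $f_j$. Set $r_{j\theta}(G)=r_j(G(\cdot+\theta))$, so that

$$|r_{j\theta}(F)-d(f,f_j(\cdot-\theta))|\le\gamma\qquad(f\in M). \tag{3.3}$$

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\delta/4]$ and to $0$ on $[\delta/2,\infty)$. With $a_j=L(1+2\varepsilon)\sigma(f_j)$ and $\beta>0$, define

$$W_{j\theta}(G)=\tau(f_j)+\theta+a_jr_{j\theta}(G),$$

$$Z(G)=\sum_j\int\chi(r_{j\theta}(G))\,e^{-\beta W_{j\theta}(G)}\,d\theta,\qquad S(G)=-\beta^{-1}\log Z(G). \tag{3.4}$$

The functional $S$ is equivariant. It is a smoothed form of the Lipschitz extension $\inf_h\{\tau(h)+L\sigma(h)d(\cdot,h)\}$, restricted to nearby $h$.

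**Lemma 3.** *If $\beta$ is large enough, there are $\omega_0>0$ and uniformly bounded functions $\varphi_f$ such that*

$$S(G)=S(F)+\int\varphi_f\,d(G-F)+O(\|G-F\|_\infty^2) \tag{3.5}$$

*uniformly for $f\in M$ and $\|G-F\|_\infty\le\omega_0$. Moreover $S$ is bounded on $M$, and*

$$\Big(\int\varphi_f^2f\Big)^{1/2}\le\{L(1+2\varepsilon)(1+\varepsilon)+\varepsilon\}\,\sigma(f). \tag{3.6}$$

*Proof.* Write $d$ for $d(f,f_j(\cdot-\theta))$. If $d\le\delta$, then (2.6) gives $|\theta|\le\Theta$ for a constant $\Theta$. In that case Lemma 1 and (3.3) give

$$\tau(f)+L\varepsilon\sigma_0d-\bar a\gamma\ \le\ W_{j\theta}(F)\ \le\ \tau(f)+2\bar ad+\bar a\gamma . \tag{3.7}$$

Choose $j$ with $d(f,f_j)\le\gamma$. For $|\theta|\le\gamma\sigma_0$, (2.4) gives $d\le2\gamma$, and so $\chi(r_{j\theta}(F))=1$. Hence

$$Z(F)\ge2\gamma\sigma_0\exp\{-\beta(\tau(f)+5\bar a\gamma)\}. \tag{3.8}$$

Each $r_{j\theta}(G)$ is a smooth function of finitely many interval probabilities, with derivatives that do not depend on $\theta$ and are bounded. Take $\omega_0$ so small that $|r_{j\theta}(G)-r_{j\theta}(F)|\le\gamma$ when $\|G-F\|_\infty\le\omega_0$. For such $G$, the integrand in (3.4) vanishes unless $d\le\delta/2+2\gamma\le\delta$, and hence unless $|\theta|\le\Theta$.

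Together with (3.8), this shows that $S$ is bounded on $M$. After $\omega_0$ is reduced if necessary, Taylor's theorem gives (3.5) with

$$\varphi_f=\frac1{Z(F)}\sum_j\int\{a_j\chi(r_{j\theta})-\beta^{-1}\chi'(r_{j\theta})\}\,e^{-\beta W_{j\theta}}\,\varphi_{j\theta}\,d\theta .$$

Here everything is evaluated at $F$, and $\varphi_{j\theta}$ is the step function that equals $\partial r_{j\theta}/\partial F(B+\theta)$ on the cell $B+\theta$. By (3.2), $\int\varphi_{j\theta}^2f\le1$.

The term containing $\chi$ is an average of the functions $a_j\varphi_{j\theta}$ over pairs with $d\le\delta$. Its norm in $L^2(f)$ is therefore at most $L(1+2\varepsilon)(1+\varepsilon)\sigma(f)$.

Where $\chi'\ne0$ we have $\delta/8\le d\le\delta$, so (3.7) gives $W_{j\theta}\ge\tau(f)+6\bar a\gamma$. By (3.8), the term containing $\chi'$ has norm at most

$$\frac{N\Theta\|\chi'\|_\infty}{\beta\gamma\sigma_0}\,e^{-\beta\bar a\gamma}.$$

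This is less than $\varepsilon\sigma_0$ for large $\beta$, which proves (3.6). ∎

Let $\tilde X$ be the sample median. Put $T_n=S(F_n)$ if $0<Z(F_n)<\infty$ and $|S(F_n)-\tilde X|\le C_1$, and put $T_n=\tilde X$ otherwise. This statistic is equivariant. We may assume $\omega_0<1/8$. By tightness and Lemma 3, $C_1$ can be chosen so that the first case occurs whenever $f\in M$ and $\|F_n-F\|_\infty\le\omega_0$.

The complementary event has exponentially small probability, and $|T_n|\le|\tilde X|+C_1$ always. By A.2, $P_f(|\tilde X|>x)\le(Cx^{-r})^{n/2}$, so $E_f\tilde X^4$ is bounded uniformly for large $n$. It follows from (3.5) and Massart's inequality that

$$\sup_{f\in M}E_f\Big\{T_n-S(F)-\int\varphi_f\,d(F_n-F)\Big\}^2=O(n^{-2}).$$

Thus $n\operatorname{Var}_fT_n\to\operatorname{Var}_f\varphi_f$ uniformly. This limit is bounded above by (3.6). It is at least $\sigma(f)^2$, by part (a) applied to $\{f\}$. Since the $\varphi_f$ are uniformly bounded, the Berry–Esseen theorem gives uniform asymptotic normality.

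Finally, let $L\downarrow K$ and $\varepsilon\downarrow0$ sufficiently slowly with $n$. Together with (a), this proves (b). ∎

**4. Proof of Theorem 2.** Write $z=(\theta,\eta)$ and $\psi_z=\sqrt{f_\eta(\cdot-\theta)}$. The map $z\mapsto\psi_z$ is $C^1$ into $L^2$. Splitting its derivative along $\psi'$ and orthogonally to $\psi'$ gives

$$|\dot z|^2_z:=\frac{\|\dot\psi\|^2}{\|\psi'\|^2}=\{\dot\theta+\alpha(\dot\eta)\}^2+\Gamma(\dot\eta). \tag{4.1}$$

Differentiating $\alpha$ and using $\langle u,v'\rangle=-\langle u',v\rangle$ gives, for its exterior derivative,

$$d\alpha=-2\,\Omega/\|\psi'\|^2. \tag{4.2}$$

To prove (a), suppose that $T_n$ satisfies (1.2) and that the open set $U=\{z:\Omega_\eta\ne0\}$ is nonempty. Let $m_n(z)$ be the smallest median of $T_n$ under $z$; it is a measurable function of $z$. By (1.2),

$$\sqrt n\{T_n-m_n(z)\}\Rightarrow N(0,1/I(f_\eta)),\qquad m_n(\theta,\eta)-m_n(\theta^*,\eta)\to\theta-\theta^*. \tag{4.3}$$

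**Lemma 4.** *There are a ball $B\subset U$ and a constant $C$ such that, for all large $n$ and all $z,z^*\in B$,*

$$|m_n(z)-m_n(z^*)|\le C(|z-z^*|+n^{-1/2}). \tag{4.4}$$

*Proof.* Let $E_N$ be the set of $z$ such that, for every $n\ge N$, some interval of length $N/\sqrt n$ contains $T_n$ with probability at least $\frac34$ under $z$. These sets cover $U$. By Baire's theorem, some $E_N$ is dense in a ball $B$ whose closure lies in $U$.

For fixed $n$, the law of the sample is continuous in $z$ in total variation. So for every $z\in B$ and $n\ge N$, some interval of length $N/\sqrt n$ has probability greater than $\frac23$. That interval contains $m_n(z)$.

The map $z\mapsto\psi_z$ is Lipschitz on $B$. By (2.2) there is therefore a constant $c_0>0$ such that $|m_n(z)-m_n(z^*)|\le2N/\sqrt n$ whenever $|z-z^*|\le c_0/\sqrt n$. Subdividing the segment between any two points of $B$ gives (4.4). ∎

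Fix $z_0\in B$. By (4.4) and a diagonal argument, $m_n-m_n(z_0)$ converges on $B$ along a subsequence to a Lipschitz function $\tau$. By (4.3), $\partial\tau/\partial\theta=1$. From now on $n$ runs through this subsequence.

**Lemma 5.** *For every segment $z(u)$, $0\le u\le1$, in $B$,*

$$|\tau(z(1))-\tau(z(0))|\le\int_0^1|\dot z|_{z(u)}\,du .$$

*Proof.* For $0\le u\le1-n^{-1/2}$ put

$$D_n(u)=\sqrt n\,\{m_n(z(u+n^{-1/2}))-m_n(z(u))\}.$$

By (4.4), the $D_n$ are uniformly bounded and $\int D_n\to\tau(z(1))-\tau(z(0))$.

Let $\Delta_n(u)$ be the Kolmogorov distance between the law of $\sqrt n\{T_n-m_n(z(u))\}$ under $z(u)$ and its normal limit. Then $\Delta_n\to0$ pointwise, and hence in $L^1$. Along a further subsequence we therefore also have $\Delta_n(u+n^{-1/2})\to0$ for almost every $u$.

Fix such a $u$, let $I$ be the information at $z(u)$, and let $D$ be a limit point of $D_n(u)$. Along the corresponding subsequence, the laws of $\sqrt n\{T_n-m_n(z(u))\}$ under $z(u)$ and under $z(u+n^{-1/2})$ tend to $N(0,1/I)$ and $N(D,1/I)$. These limits have affinity $\exp(-D^2I/8)$. The affinity of the two laws of the sample tends to $\exp(-\|\dot\psi\|^2/2)$.

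By the remarks after (2.3), $D^2\le4\|\dot\psi\|^2/I=|\dot z|^2_{z(u)}$. Fatou's lemma, applied to the bounded sequence $|D_n|$, completes the proof. ∎

At a point where $\tau$ is differentiable, write $d\tau(\dot z)=x+b(\dot\eta)$, where $x=\dot\theta+\alpha(\dot\eta)$ and $b$ is linear. Lemma 5 and (4.1) give

$$\{x+b(\dot\eta)\}^2\le x^2+\Gamma(\dot\eta)\qquad\text{for all real } x,$$

which forces $b=0$. By Rademacher's theorem, $d\tau=d\theta+\alpha$ almost everywhere in $B$. Since $\tau$ is Lipschitz, this also holds in the sense of distributions. Hence $d\alpha=0$ on $B$, contradicting (4.2). This proves (a).

For (b), take a closed curve in $D$ with $\ell=\oint\sqrt\Gamma$, and suppose it can be oriented so that $a=-\oint\alpha>0$. Lift it by setting $\dot\theta=-\alpha(\dot\eta)+(\ell/a)\sqrt{\Gamma(\dot\eta)}$. The lift has displacement $a+\ell^2/a$. By (4.1), its length is $\ell(1+\ell^2/a^2)^{1/2}$. So (2.5) gives $K^2\ge1+a^2/\ell^2$. Together with $K\ge1$, this shows that $K^2\ge1+\kappa^2$.

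Conversely, by (2.7) and injectivity, consecutive points of a $\delta$-chain have parameters that are uniformly close as $\delta\to0$. The form (4.1) is uniformly positive definite. Hence the cost of each step is $1+o(1)$ times the length, in the metric (4.1), of the segment joining the two parameters.

A cycle thus gives a polygon which is closed in $\eta$. Its displacement is

$$\int(\dot\theta+\alpha)-\oint\alpha\ \le\ \int\big(|\dot\theta+\alpha|+\kappa\sqrt\Gamma\big)\ \le\ \sqrt{1+\kappa^2}\int|\dot z|_z .$$

This proves (1.6). If $\Omega\equiv0$ on the convex set $D$, then $\alpha$ is exact and $K=1$. Under A.2, Theorem 1(b) then gives (1.2) with $c_n(f)=E_fT_n$. The converse follows from (a), applied to the interior of $D$, and continuity.

For (c), fix $f=f_\eta$ and consider the skew form $\mathcal B(a,b)=E_f(a'b-ab')$ on the polynomials of degree at most $2m$. If $\mathrm{ev}_x$ denotes evaluation at $x$, then $\mathcal B=\int \mathrm{ev}_x'\wedge \mathrm{ev}_x\,f(x)\,dx$. Restrict $\mathcal B$ to degrees at most $2m-1$. By the confluent Vandermonde identity (compare de Bruijn [9]), the $m$th exterior power of this restriction is a nonzero multiple of

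$$\int\prod_{i<j}(x_i-x_j)^4\prod_{i=1}^mf(x_i)\,dx_i>0.$$

So $\mathcal B$ has rank $2m$ on a space of dimension $2m+1$. Any subspace on which it vanishes has dimension at most $m+1$.

Subtract from each score of the family its projection on the location score $-f'/f$. Since $\Gamma$ is positive definite, the results span a $k$-dimensional space $V$ of polynomials with mean zero. Here $\psi\in H^2$, and expanding (1.4) shows that $\Omega=\langle u_\perp',v_\perp\rangle$, where $u_\perp,v_\perp$ are the components of $u,v$ orthogonal to $\psi'$. By (a), $\mathcal B$ therefore vanishes on $V$. Also $\mathcal B(1,b)=-E_fb'=\int bf'=0$ for $b\in V$. So $\mathcal B$ vanishes on the span of $V$ and $1$, and $k+1\le m+1$. ∎

**5. Proof of Theorem 3.** For a function $b$ on $(0,\infty)$ let $\rho_b(x)=b(x)$ for $x>0$, and $\rho_b(x)=b(s(x))s'(x)$ for $x<0$. A change of variable gives

$$\int\rho_b\,g=\int_0^\infty b(x)\{g(x)-g(s(x))\}\,dx. \tag{5.1}$$

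Choose $b_j\in C_c^\infty(0,\infty)$ so that each member of $C_c(0,\infty)$ is a uniform limit of $b_j$'s with supports in a common compact set. Put $\rho_j=\rho_{b_j}\in C_c^2(\mathbb R)$. By (5.1), a continuous $g$ satisfies $g\circ s=g$ if and only if $\int\rho_jg=0$ for all $j$.

Let $f\in\mathcal F_s$ and $l=-f'/f$. By the chain rule, $l=\rho_b$ where $b$ is the restriction of $l$ to $(0,\infty)$. For any $b$ we have $\int\rho_b^2f=\int_0^\infty b^2f\,(1+1/|s'|)$, and the weight here is continuous. Hence

$$\inf_j\int(\rho_j-l)^2f=0. \tag{5.2}$$

No other translate of $f$ lies in $\mathcal F_s$. For if $f(\cdot+t)\in\mathcal F_s$ with $t\ne0$, then $f$ is invariant under $y\mapsto s(s(y-t)+t)$. This map moves every point more than $|t|$ in a fixed direction. Since $f$ vanishes at infinity, $f$ would be identically zero.

We now construct $\hat\theta_n$. Let $P_1$ be the empirical measure of the first $n_1=\lceil n^{0.9}\rceil$ observations and $P_2$ that of the rest. Let $k\to\infty$ so slowly that, for large $n$, we have $k\le\log n$ and $\rho_j,\rho_j',\rho_j''$ are bounded by $\log n$ for $j\le k$. The set

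$$\{t:\max_{j\le k}|P_1\rho_j(\cdot-t)|\le n_1^{-1/3}\} \tag{5.3}$$

is closed, and it is nonempty because the $\rho_j$ have compact support. Let $\tilde\theta$ be its point nearest to the median of $P_1$, taking the smaller point in case of a tie. Let $\hat\rho$ be the first minimizer of $P_1(\rho^2-2\rho')(\cdot-\tilde\theta)$ among $\rho_1,\dots,\rho_k$. Put

$$\hat\theta_n=\tilde\theta+P_2\hat\rho(\cdot-\tilde\theta)\,/\,P_2\hat\rho'(\cdot-\tilde\theta),$$

with $\hat\theta_n=\tilde\theta$ if the denominator is zero. This estimator is equivariant, so we may take $\theta=0$.

By Chebyshev's inequality, $0$ belongs to (5.3) with probability tending to one. Hence $\tilde\theta=O_p(1)$. Put $\lambda_j(t)=\int\rho_j(x-t)f(x)\,dx$. For $t\ne0$, some $\lambda_j(t)$ is nonzero, because $f(\cdot+t)\notin\mathcal F_s$. Every $\lambda_j(0)$ is zero, and by (5.2) some $\lambda_j'(0)=-\int\rho_jlf$ is nonzero. So on each compact set there are $J$ and $c_0>0$ with $\max_{j\le J}|\lambda_j(t)|\ge c_0|t|$. For fixed $j$,

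$$\sup_t|P_1\rho_j(\cdot-t)-\lambda_j(t)|=O_p(n_1^{-1/2})$$

by Massart's inequality and integration by parts. Hence $\tilde\theta=O_p(n^{-0.3})$.

It follows that, uniformly in $j\le k$, the criterion defining $\hat\rho$ is within $o_p(1)$ of

$$\int(\rho_j^2-2\rho_j')f=\int(\rho_j-l)^2f-I(f).$$

By (5.2), $\int(\hat\rho-l)^2f\to0$ in probability. Consequently $P_2\hat\rho'(\cdot-\tilde\theta)=\int\hat\rho lf+o_p(1)=I(f)+o_p(1)$, and Taylor's theorem gives

$$\hat\theta_n=\frac{P_2\hat\rho+O_p(n^{-0.6}\log n)}{I(f)+o_p(1)} .$$

Given the first subsample, $\hat\rho-l$ has mean zero by (5.1), and its variance is $o_p(1)$. Thus $P_2\hat\rho=P_2l+o_p(n^{-1/2})$, which proves the first assertion of (a).

For the second assertion, (5.1) gives $\langle\psi_f',\psi_g\rangle=0$ for all $f,g\in\mathcal F_s$. Let $f,g\in M$ and $d(f,g(\cdot-t))\le\delta$. By (2.7) and the uniqueness of the translate, $t$ and $\|\psi_f'-\psi_g'\|$ tend to zero uniformly as $\delta\to0$. Therefore

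$$\langle\psi_f',\psi_g(\cdot-t)-\psi_f\rangle=\langle\psi_f',\psi_g(\cdot-t)-\psi_g\rangle=-t\,\{\|\psi_f'\|^2+o(1)\}.$$

The Cauchy–Schwarz inequality gives $|t|\le(1+o(1))\,c(f,g(\cdot-t))$. Summing along a cycle yields $K\le1$.

For (b), let $\mathcal C\subset\mathcal F$ be a convex class containing $\mathcal F_s$ and some $g\notin\mathcal F_s$. Choose a compact interval $J\subset(0,\infty)$ on which $g-g\circ s$ has no zero. Choose $f_0\in\mathcal F_s$ positive on $J$, and put $f=(f_0+g)/2$.

Let $q_1,q_2$ be smooth functions supported in $J$, and extend them to the line so that $q_i\circ s=q_i$. Suppose that

$$\int q_i=0,\qquad\int q_i\,f'/f=0. \tag{5.4}$$

For small $\eta$, the family $f+\eta_1q_1+\eta_2q_2$ lies in $\mathcal C$ and satisfies Assumption B. By (1.5) and a change of variable, at $\eta=0$,

$$8\,\Omega=\int_J(q_1'q_2-q_1q_2')\Big(\frac1f-\frac1{f\circ s}\Big). \tag{5.5}$$

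The last factor has constant sign on $J$. Take three nonzero smooth functions $w_i$ with disjoint supports in $J$. The skew form on the right of (5.5) is nondegenerate on the six-dimensional span of the functions $w_i\cos x$ and $w_i\sin x$. It therefore cannot vanish on a subspace of dimension four. Conditions (5.4) define a subspace of dimension at least four, so some admissible pair has $\Omega\ne0$. By Theorem 2(a), $\mathcal C$ is not adaptive. ∎

**6. Proof of Theorem 4.** For (a), write $a=wp$ and $b=wq$, where $q=1-p$. Let $Y=|X|/a$ if $X<0$, which has probability $p$, and let $Y=X/b$ otherwise. Then $Y$ is half-normal and independent of the sign of $X$. The scores are:

| parameter | $X<0$ | $X>0$ |
|---|---|---|
| $\theta$ | $-Y/a$ | $Y/b$ |
| $w$ | $(Y^2-1)/w$ | $(Y^2-1)/w$ |
| $p$ | $Y^2/p$ | $-Y^2/q$ |

With $C=EY^3=\sqrt{8/\pi}$, we obtain

$$I=\frac1{w^2pq},\qquad \alpha=-Cw\,dp,\qquad\Gamma=2pq\,dw^2+(3-C^2)\,w^2dp^2 .$$

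Theorem 2(b) applies to every compact rectangle in $(w,p)$. Since $|\alpha|\le C(3-C^2)^{-1/2}\sqrt\Gamma$, we have $\kappa^2\le C^2/(3-C^2)$ on each of them.

On the boundary of $[\varepsilon,1]\times[\varepsilon,1-\varepsilon]$, as $\varepsilon\to0$, we have $|\oint\alpha|\to C$ and $\oint\sqrt\Gamma\to(3-C^2)^{1/2}$. So the supremum of $K^2$ is $3/(3-C^2)=3\pi/(3\pi-8)$. The bound for every $n$ follows from Theorem 1(a).

For (b), consider the log-concave densities

$$f_{w,b}(x)=(w+b)^{-1}\exp\{-(x-w)_+/b\},\qquad x>0,$$

where $f_{w,0}$ is uniform on $[0,w]$. Move $(w,b)$ along the segments $(1,0)\to(1,1)\to(2,1)\to(2,0)$. This takes the uniform density on $[0,1]$ to the uniform density on $[0,2]$. Continue along the reversed curve, reflected about $x=1$. The result ends at the uniform density on $[1,2]$, so the displacement is $1$.

The information for $b$ is at most $2/b$, and the information for $w$ at $b=1$ is at most $\frac14$. The whole curve therefore has $d$-length at most $8\sqrt2+1<12.4$. Summing (2.1) along it shows that every equivariant $T$ satisfies $\sup\operatorname{Var}_fT\ge1/(169n)$ on the curve.

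On the first half of the curve the hazard rate is at least $\frac13$ on the support, so $E(\min X_i)^2\le18/n^2$. On the second half, $2-\max X_i$ obeys the same bound. Thus $v_n(f)\le18/n^2$ throughout, and the lower bound follows.

The same curve gives the version for quantiles. Cut it into at most $20\sqrt n$ steps with $\varrho\le\frac13$, and apply (2.2). For some $f$ on the curve, every interval containing $T$ with probability greater than $\frac23$ then has length at least $1/(20\sqrt n)$. An extreme order statistic locates that same $f$ to within $O_p(1/n)$.

For the upper bound, let $f$ be log-concave with standard deviation $\varsigma$. Then $\sup f\le1/\varsigma$ (Lovász and Vempala [14], Lemma 5.5). By unimodality,

$$\|\sqrt f-\sqrt{f(\cdot-t)}\|^2\le\int|f-f(\cdot-t)|\le2t/\varsigma .$$

For $t=\varsigma/(8n)$ this gives $\varrho\le\frac12$. By (2.1), every equivariant $T$ has $\operatorname{sd}_fT\ge t/2$. Hence $v_n(f)\ge\varsigma^2/(256n^2)$, and the sample mean attains the upper bound. ∎
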